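# Exact deep thermalization at finite time in generic disordered two-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a local quantum system equilibrate before measuring it produces universal randomness? We prove that in two dimensions it need not, provided the Hamiltonian is generic. Here this means that its local terms are independent and include sparse Gaussian Unitary Ensemble (GUE) terms on squares of unbounded size, which may be arbitrarily weak and rare. Evolve a uniform product state on a torus for any fixed time, and measure all but finitely many qubits in the computational basis. In the thermodynamic limit, the ensemble left on the unmeasured qubits converges in probability to an explicit mixture of Scrooge ensembles. All of its moments are therefore fixed by local reduced density matrices. The same holds for two-dimensional continuous-time random circuits with nearest-neighbor gates. We then show that measurement can boost design quality under local dynamics. For every subsystem size and every $\varepsilon>0$, we give a random finite-range Ising model whose limiting ensemble at unit time, under any sufficiently weak generic perturbation, is within expected total variation distance $\varepsilon$ of Haar. The global state is not even an approximate $2$-design. The proof combines the area law with an Imry–Ma argument. It uses no replica trick, and it gives no rate of convergence.

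---

Measuring most of a many-body system leaves the rest in a random pure state. The distribution of this state, called the projected ensemble, is often universal, a phenomenon known as *deep thermalization* [1–3]. At infinite temperature the universal distribution is the Haar measure. In general it is expected to be a Scrooge ensemble [4], which is the least informative ensemble with a given density matrix, or a mixture of such ensembles [5]. This leads to a basic question: *which physical dynamics produce this randomness, and how soon?*

Rigorous answers have needed special structure (see [6] for a review). They cover solvable circuits [2,7], the infinite-time limit [5], global states or bath measurements drawn from designs [1,8,9], and global ensembles with a large invariance group [10]. For non-solvable dynamics at finite time, there is a replica calculation for the Sachdev–Ye–Kitaev model [11]. Liu, McGinley, Schuster and Gosset have also proposed that Scrooge statistics describe shallow two-dimensional random circuits [12].

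Ghosh, Mirani, Quek and Xu [13] found that evolution under one GUE Hamiltonian gives an exactly Haar projected ensemble in the thermodynamic limit, at certain constant times. They also showed that a global $2k$-design guarantees only a projected $k$-design. They conjectured that chaotic dynamics reverse this loss and *boost* design quality, and they asked about systems more local than the GUE. Locality is a serious obstacle. At constant time a local system has only area-law entanglement and is usually far from equilibrium. Our question is:

> *Can constant-time evolution under a geometrically local Hamiltonian produce exact deep thermalization?*

**We show that in two dimensions it does so at every fixed time, once the Hamiltonian contains sparse GUE terms of unbounded size, however weak.**

*Generic local dynamics give exact Scrooge statistics.* Outcomes near the unmeasured subsystem reveal some information about it and define a conditional density matrix. We prove that the remaining outcomes resolve this density matrix into exactly its Scrooge ensemble. We assume no thermalization, and the other interactions may have any strength. To our knowledge, no earlier theorem identifies the limiting projected ensemble of a non-solvable, geometrically local, time-independent Hamiltonian at arbitrary finite times.

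*Design boosting occurs and is stable.* We give a family of Hamiltonians, stable under weak perturbations, whose limiting ensemble is close to Haar in total variation. It is thus an approximate $k$-design for all $k$ with one common error, although the global state is far from a $2$-design. This part builds on the proof of long-range measurement-induced entanglement in shallow circuits by McGinley, Ho and Malz [14].

*Random circuits need no added terms.* For continuous-time random circuits in two dimensions, nearest-neighbor gates alone give the exact limit. This proves an asymptotic statement of the kind proposed in [12], for continuous time rather than fixed depth.

**Our setup** — Each site of $\mathbb Z^2$ carries $b\ge1$ qubits. Each $\ell\times\ell$ square $Y$ of sites carries a random Hermitian operator $g_Y$ acting on $Y$. These terms are independent, and their law depends only on $\ell$. We write $g_\ell$ for a term of side $\ell$.

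**Definition.** The model is a *generic local Hamiltonian* if it satisfies both of the following.

1. *Locality:* $\sum_\ell \ell^2\,\mathbb P(g_\ell\ne0)<\infty$ and $\sum_\ell\ell^4\,\mathbb E\|g_\ell\|<\infty$.
2. *Genericity:* for infinitely many $\ell$, the law of $g_\ell$ is a mixture that gives positive weight to a GUE law of nonzero variance.

For example, take any translation-invariant finite-range Hamiltonian, or a sum of independent nearest-neighbor GUE terms. To each $\ell\times\ell$ square add, with probability $p_\ell$, a GUE term of strength $\lambda_\ell$. Any positive sequences $p_\ell,\lambda_\ell$ that decay fast enough will do.

Let $B_r=\{-r,\dots,r\}^2$. Give $B_L$ periodic boundary conditions, and let $H$ be the sum of the terms with lower-left corner in $B_L$ and side at most $L/2$. Fix a one-site state $\varphi$ and a time $t>0$, and set
$$|\Phi\rangle=e^{-iHt}|\varphi\rangle^{\otimes B_L}.$$
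Fix a set $A$ of $n_A$ qubits, and let $N_A=2^{n_A}$. Measuring all other qubits in the computational basis gives the projected ensemble $\mathcal E$ on $A$. This ensemble belongs to a single realization of $H$, and $\mathbb E$ denotes the average over realizations. We write $\rho^{(k)}[\mathcal E]$ for the mean of $|\psi\rangle\langle\psi|^{\otimes k}$ over $\psi\sim\mathcal E$.

To define the Scrooge ensemble $\mathrm{Scr}(\rho)$, take a centered complex Gaussian vector $\gamma$ with covariance $\rho$, reweight its law by $\|\gamma\|^2$, and normalize the vector. In particular $\mathrm{Scr}(\mathbb I/N_A)$ is the Haar measure.

Let $y$ be the outcomes in $B_r\setminus A$, with probability $p(y)$. Let $\mathcal E_y$ be the projected ensemble conditioned on $y$. Its first moment $\rho_A(y)$ depends only on the reduced density matrix of $B_r$, which converges as $L\to\infty$ (Lemma 1). In that limit the outcomes $z$ outside $A$ have a law $P$, and $\rho_A(y)$ is a bounded martingale in $r$. Call its limit $\rho_A(z)$, and define
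$$\mathcal G_A=\int \mathrm{Scr}\big(\rho_A(z)\big)\,dP(z).$$
This is a finite-time version of the generalized Scrooge ensemble of [5]. Because $L\to\infty$ is taken before $r\to\infty$, the state $\rho_A(z)$ can be mixed.

**Generic local dynamics give exact Scrooge statistics** — Our main result is the following.

**Theorem 1.** *For every generic local Hamiltonian in two dimensions, and all fixed $t>0$, $\varphi$, $A$ and $k$,*
$$\lim_{r\to\infty}\limsup_{L\to\infty}\ \mathbb E\sum_y p(y)\,\Big\|\rho^{(k)}[\mathcal E_y]-\rho^{(k)}\big[\mathrm{Scr}(\rho_A(y))\big]\Big\|_1=0. \tag{1}$$
*Consequently $\mathbb E\|\rho^{(k)}[\mathcal E]-\rho^{(k)}[\mathcal G_A]\|_1\to0$ for every $k$, and $\mathcal E\to\mathcal G_A$ weakly, in probability.*

Genericity cannot simply be dropped. Take $b=1$, $\varphi=|0\rangle$ and $t=1$. Let $n_i=(1-\sigma^x_i)/2$ and $H=\pi\sum n_in_j$, summed over horizontal edges. Each row becomes a cluster state with stabilizers $\sigma^x_{i-1}\sigma^z_i\sigma^x_{i+1}$. Their product fixes the parity of the row, so a single unmeasured qubit always ends in $|0\rangle$ or $|1\rangle$. But every nontrivial local stabilizer has a factor $\sigma^x$ at each of its two ends. Hence $\rho_A(y)=\mathbb I/2$, and $\mathcal G_A$ is Haar.

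The full proof is in SM A–D. It has three steps.

First, we localize the symmetry behind the GUE result. The GUE is invariant under $H\mapsto VHV^\dagger$, and if $V$ fixes the initial state, this map sends $\Phi$ to $V\Phi$. A local ensemble has no such invariance. However, when $V$ acts on a square $X$, a GUE term on a larger square can absorb the change at bounded cost in probability. The disorder therefore hides random unitaries of every size.

Second, we bound the information $I_X$ that arbitrarily distant outcomes carry about the outcomes in $X$, beyond what the nearer outcomes carry. The area law bounds its mean by a multiple of the perimeter of $X$. We show that
$$\mathbb E I_X\le\log12\qquad\text{for every finite }X. \tag{2}$$
This bound is easy after a random unitary has been applied to $X$. If it failed beforehand, each hidden unitary would lower $I_\Lambda$ by a fixed amount, for any large square $\Lambda$ containing it. In a square of side $n$, inserting $Kn$ extra unitaries is only a normal fluctuation of the disorder, for any fixed $K$. For large $K$ this would remove more information than the $O(n)$ available. This is the Imry–Ma argument [15] in the form of Aizenman and Wehr [16], with information in place of free energy. It is the step that requires two dimensions.

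Third, a bounded increasing quantity saturates. So discarding the outcomes in one large square $X$, at any distance from $A$, destroys almost all distant information about $A$. If $X$ hides a random unitary, revealing its outcomes last gives the Scrooge ensemble, by the mechanism of [4,8]. A large system contains such a square with high probability.

**Design boosting occurs and is stable** — If $\rho_A(z)$ is pure, Theorem 1 says that nearby outcomes determine the projected state. We now construct models at the opposite extreme.

Take $b=4\mu$ and $\varphi=|0\rangle^{\otimes b}$. Join neighboring sites by $\mu$ pairs of qubits, called links, in a translation-invariant way, so that each qubit lies in exactly one link. With $n_i=(1-\sigma_i^x)/2$, define the Ising Hamiltonian
$$H_0=\sum_{\text{sites }v}\ \sum_{i\le j\in v}J_{ij}\,n_in_j+\pi\sum_{\text{links }ij}n_in_j,$$
where the $J_{ij}$ are independent and uniform on $[0,2\pi)$. Perturb it to $H=H_0+\sum_Y h_Y$. The $h_Y$ have translation-invariant laws and are independent of one another and of $J$, except that a one-site term may depend on the couplings of its own site.

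**Theorem 2.** *For every $n_A$ and $\varepsilon>0$ there are $\mu$ and $\kappa$ with the following property. Suppose that $H=H_0+\sum_Yh_Y$ is a generic local Hamiltonian and that*
$$\sum_\ell\log\mathbb E\exp\big(\kappa^{\ell^2}\|h_\ell\|\big)\le1. \tag{3}$$
*Then at $t=1$, every set $A$ of $n_A$ qubits satisfies $\mathbb E\,d_{\rm TV}(\mathcal G_A,\mathrm{Haar})\le\varepsilon$. In particular,*
$$\limsup_{L\to\infty}\mathbb E\big\|\rho^{(k)}[\mathcal E]-\rho^{(k)}[\mathrm{Haar}]\big\|_1\le2\varepsilon\qquad\text{for every }k.$$
*The global state satisfies $\big\|\mathbb E|\Phi\rangle\langle\Phi|^{\otimes2}-\rho^{(2)}[\mathrm{Haar}]\big\|_1\to2$, the largest possible value.*

Condition (3) allows any sufficiently weak bounded finite-range perturbation, such as a transverse field, together with sufficiently weak GUE terms. It also allows a small multiple of $H_0$, so the time needs no fine tuning.

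By Theorem 1, it suffices to show that $\rho_A(z)$ is nearly maximally mixed. In SM E we expand the measurement into domain walls around $A$, following [14]. Each wall is suppressed by the links that cross it. Hamiltonian evolution has no strict light cone, so we combine this with a fault-path expansion of the kind used in fault tolerance [17].

**Random circuits need no added terms** — Give each edge of the torus an independent rate-one Poisson clock. Whenever a clock rings, apply an independent Haar-random gate to the two sites of that edge.

**Theorem 3.** *The conclusions of Theorem 1 hold for the state produced by this two-dimensional circuit from $|\varphi\rangle^{\otimes B_L}$, at every fixed time $t>0$.*

Here rare bursts of gates supply the hidden unitaries (SM F). We do not determine the times at which $\rho_A(z)$ is mixed in this model.

**Discussion** — For generic two-dimensional dynamics, the universal form of the projected ensemble holds at every fixed time in the thermodynamic limit. The model and the time enter only through the conditional density matrices. Theorem 2 establishes design boosting, as conjectured in [13], for a stable family of local Hamiltonians.

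Our hypothesis concerns the disorder rather than the spectrum. It resembles the finite-energy condition in percolation [18] and the use of small random perturbations in spin glasses [19]. Since the argument relies on rare regions, the system size needed for convergence may be very large. We leave open the rate of convergence, strictly finite-range Hamiltonians, fixed-depth circuits, and dimensions above two.

---

# Supplemental Materials

Throughout, $\psi$ is an arbitrary unit vector on the torus, and $z_X$ is the outcome of measuring the qubits in $X$. We write $\mathsf H$ for the Shannon entropy of outcomes in a fixed state, and $\mathsf S$ for von Neumann entropy. Constants $C$ may depend on the model, $t$, $A$ and $k$.

For a function $F$ of unit vectors, let
$$\mathrm{osc}_F(\epsilon)=\sup_{\|\psi-\psi'\|\le\epsilon}|F(\psi)-F(\psi')|.$$
We call a family of functions *equicontinuous* if it is uniformly bounded and $\mathrm{osc}_F(\epsilon)\to0$ uniformly as $\epsilon\to0$.

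## A. Facts about locality and Scrooge moments

We use three published results.

* *Small incremental entangling* [20]. A Hamiltonian term $g$ that acts on a space of dimension $D$ contributes at most $c\|g\|\log D$ to the rate of change of the entanglement entropy of a pure state. The constant $c$ is absolute, and both parties may hold arbitrary ancillas.
* *Continuity of conditional entropy* [21]. The entropy $\mathsf H(U|U')$ is uniformly continuous in the joint law, with a modulus that depends only on the alphabet size of $U$.
* *The Powers–Størmer inequality* [22]. Positive operators satisfy $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$.

No term of $H$ that meets $B_{L/2}$ wraps around the torus.

**Lemma 1.** *(a) Fix a square $X$. There are random variables $\delta_R\to0$, almost surely and in mean, such that the following holds for $X\subset B_R$ and $L>2R$. The Heisenberg evolution of any $O$ supported on $X$ differs from its evolution under the terms inside $B_R$ by at most $\delta_R\|O\|$. In particular, local reduced states converge almost surely as $L\to\infty$.*

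*(b) A square $\Lambda$ of side $n$ has $\mathbb E\,\mathsf S(\rho_\Lambda)\le Cn$ for all large $L$.*

*Proof.* (a) We use a Lieb–Robinson bound over self-avoiding paths, as in [23]. Let $\tau^{\mathcal C}_t$ be the evolution generated by a finite collection $\mathcal C$ of terms, and let $\mathcal C'$ consist of those that miss $X$. In the interaction picture, $\tau_t^{\mathcal C}(O)=U^\dagger OU$, where $U$ is generated by $\sum_{Y\in\mathcal C\setminus\mathcal C'}\tau_s^{\mathcal C'}(g_Y)$. Hence, for any operator $O'$,
$$\|[\tau^{\mathcal C}_t(O),O']\|\le\|[O,O']\|+2\|O\|\sum_{Y\in\mathcal C\setminus\mathcal C'}\int_0^t\|[\tau_s^{\mathcal C'}(g_Y),O']\|\,ds.$$
Apply Duhamel's formula to the terms not inside $B_R$, and iterate this inequality. The result is the claimed bound with
$$\delta_R=\sum_{j\ge1}\frac{(2t)^j}{j!}\sum_{Y_1,\dots,Y_j}\ \prod_{i=1}^j\|g_{Y_i}\|.$$
Here the $Y_i$ are distinct, each meets the previous one, $Y_1$ meets $X$, and $Y_j\not\subset B_R$.

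At most $|Y|\ell^2$ squares of side $\ell$ meet a given square $Y$. By independence, the sum without the condition $Y_j\not\subset B_R$ has mean at most $|X|\exp(2t\sum_\ell\ell^4\mathbb E\|g_\ell\|)<\infty$. Dominated convergence gives $\delta_R\to0$.

(b) At most $4n\ell^2$ squares of side $\ell$ cross the boundary of $\Lambda$. Each contributes at most $C\ell^2\|g_Y\|$ to the entropy by time $t$, and the other terms contribute nothing. Sum over $\ell$. ∎

For $\chi\in\mathbb C^{N_A}$ and $\sigma\ge0$, define
$$M(\chi)=\frac{|\chi\rangle\langle\chi|^{\otimes k}}{\|\chi\|^{2k-2}},\qquad \overline M(\sigma)=\mathbb E_\gamma M(\sqrt\sigma\,\gamma),$$
where $M(0)=0$ and $\gamma$ is a standard complex Gaussian vector. Then $\overline M(p\rho)=p\,\rho^{(k)}[\mathrm{Scr}(\rho)]$. Let $\psi_z$ be the unnormalized projected vectors of $\psi$, and let $\sigma_y=p(y)\rho_A(y)$. The sum in (1) equals $\Delta_r(\Phi)$, where
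$$\Delta_r(\psi)=\sum_y\Big\|\sum_{z\text{ extends }y}M(\psi_z)-\overline M(\sigma_y)\Big\|_1\le2.$$

The derivative of $M$ at $\chi$ is bounded by $C\|\chi\|$. For direct sums $\chi=\bigoplus_i\chi_i$ and $\chi'=\bigoplus_i\chi'_i$, Cauchy–Schwarz therefore gives
$$\sum_i\|M(\chi_i)-M(\chi_i')\|_1\le C\|\chi-\chi'\|\,(\|\chi\|+\|\chi'\|). \tag{A1}$$
Combining this with Powers–Størmer, two families of total trace at most one satisfy
$$\sum_i\|\overline M(\sigma_i)-\overline M(\sigma_i')\|_1\le C\Big(\sum_i\|\sigma_i-\sigma_i'\|_1\Big)^{1/2}. \tag{A2}$$
Thus the functions $\Delta_r$, over all $r$ and $L$, are equicontinuous.

## B. Hiding a random unitary in the disorder

For a square $X$, let $\varphi_X=\varphi^{\otimes X}$ and $Q=\mathbb I-|\varphi_X\rangle\langle\varphi_X|$. A *scrambler* on $X$ is a random unitary $V$, independent of the disorder, that fixes $\varphi_X$ and is Haar distributed on the range of $Q$. We write $\mathbb E_Y$ for the average over $g_Y$ alone.

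**Lemma 2.** *Fix a square $X$ and $\epsilon>0$. There are a square $Y\supset X$, an event $G$ not involving $g_Y$ with $\mathbb P(G)\ge1-\epsilon$, and bounded functions $u,w\ge0$ of the disorder with the following properties. The objects $G,u,w$ depend only on terms that meet $X$, and $\mathbb E_Yu=\mathbb E_Yw=1_G$. For all large $L$ and all bounded measurable $F$,*
$$\mathbb E_Y[w\,F(\Phi)]=\mathbb E_Y\mathbb E_V[u\,F(V\Phi)], \tag{B1}$$
$$\big|\mathbb E[u\,F(\Phi)]-\mathbb EF(\Phi)\big|\le2\epsilon\|F\|_\infty+\mathrm{osc}_F(\epsilon). \tag{B2}$$

*Proof.* Take $\ell$ as in the genericity condition, and a square $Y$ of side $\ell$ centered on $X$ up to rounding. Let $h$ be the sum of the terms other than $g_Y$ that meet $X$. Let $G$ be the event that all nonzero terms in this sum lie inside $Y$ and that $\|h\|\le\ell$. By locality, almost surely only finitely many nonzero terms meet $X$. So for large $\ell$ we have $\mathbb P(G\cap\{g_Y=0\})\ge1-\epsilon$.

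Let $\nu$ be the uniform law on the ball $\|g\|\le\epsilon/t$ of Hermitian operators on $Y$. On $G$, let $\nu'$ be the law of
$$g'=V(g+h)V^\dagger-h,\qquad g\sim\nu.$$
For each $V$, this map preserves Lebesgue measure and sends the ball into $\{\|g'\|\le\epsilon/t+2\ell\}$. The GUE density is bounded below on this set. Hence $\nu$ and $\nu'$ have densities with respect to the law of $g_Y$ that are bounded uniformly in $h$. Let $u$ and $w$ be these densities multiplied by $1_G$.

Terms that miss $X$ commute with $V$, so replacing $g$ by $g'$ replaces $H$ by $VHV^\dagger$. Since $V$ fixes the initial state, it replaces $\Phi$ by $V\Phi$. This proves (B1).

Let $\Phi_0$ be the state with $g_Y$ set to zero. If $\|g_Y\|\le\epsilon/t$, then $\|\Phi-\Phi_0\|\le\epsilon$. So $\mathbb E[uF(\Phi)]$ is within $\mathrm{osc}_F(\epsilon)$ of $\mathbb E[1_GF(\Phi_0)]$. Also $1_GF(\Phi_0)=F(\Phi)$ with probability at least $1-\epsilon$. This proves (B2). ∎

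Applying (B2) to $\psi\mapsto\mathbb E_VF(V\psi)$ and using (B1) gives
$$\big|\mathbb E[wF(\Phi)]-\mathbb E\,\mathbb E_VF(V\Phi)\big|\le2\epsilon\|F\|_\infty+\mathrm{osc}_F(\epsilon). \tag{B3}$$

For $j\in\mathbb Z^2$, let $X_j,Y_j,G_j,u_j,w_j$ be the translates by $\ell j$. The squares $Y_j$ tile the plane. Call all terms other than the $g_{Y_j}$ the *background*. For $i\ne j$ the square $Y_i$ misses $X_j$. Hence, given the background, $G_j$ is determined and $(u_j,w_j)$ depends only on $g_{Y_j}$. In particular these pairs are conditionally independent.

The next lemma plays the role of the vanishing first trace moment in [13]. Let $\omega_X(\psi)=\|(\mathbb I-Q)\psi\|^2$ be the probability of finding $X$ in its initial state.

**Lemma 3.** *$\limsup_L\mathbb E\,\omega_X(\Phi)\to0$ as the side of $X$ tends to infinity.*

*Proof.* Choose a one-site Hermitian operator $f$ with $\langle\varphi|e^{-ift}|\varphi\rangle=0$, and fix $\delta>0$. For a site $v$, take $Y,G,h$ from the preceding proof with $X=\{v\}$ and $\epsilon=1/2$. Consider the event that $G$ holds and $\|g_Y+h-f_v\|\le\delta/t$. It has positive probability, because $g_Y$ has full support.

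On this event, $H$ is within $\delta/t$ of $f_v$ plus terms that miss $v$. Hence $\omega_X(\Phi)\le\delta^2$ for every square $X\ni v$. The disorder is ergodic under translations, so a large square contains such a site with probability tending to one. ∎

## C. An Imry–Ma bound on distant information

In this section all qubits are measured. For a set of sites $X\subset B_R$, define the conditional mutual information
$$I_X^{R,L}=\mathsf H(z_X|z_{B_R\setminus X})-\mathsf H(z_X|z_{B_L\setminus X}).$$
For fixed $X$, these functions of the state are equicontinuous by [21]. For $X\subset\Lambda\subset B_R$, the chain rule gives
$$I_\Lambda^{R,L}-I_X^{R,L}=I\big(z_{\Lambda\setminus X}:z_{B_L\setminus B_R}\,\big|\,z_{B_R\setminus\Lambda}\big)\ge0. \tag{C1}$$
The right side does not involve $z_X$. It is therefore unchanged by unitaries on $X$.

Now evaluate these quantities in $\Phi$. Any sequence $L\to\infty$ has a subsequence along which the bounded random variables $\mathsf H(z_X|z_{B_L\setminus X})$ converge weak-$*$ in $L^\infty$, for every finite $X$. Fix such a subsequence. By Lemma 1, $\mathsf H(z_X|z_{B_R\setminus X})$ converges as $L\to\infty$, and its limit decreases in $R$. We obtain bounded random variables $I_X$ such that, for every bounded function $Z$ of the disorder,
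$$\mathbb E[Z I_X]=\lim_R\lim_L\mathbb E[ZI_X^{R,L}].$$
They have three properties.

* By (C1), $0\le I_X\le I_\Lambda$ for $X\subset\Lambda$.
* They are translation covariant. To see this, test against functions of finitely many terms and use translation invariance on the torus.
* A square $\Lambda$ of side $n$ has $\mathbb EI_\Lambda\le Cn$. This follows from $I_\Lambda^{R,L}\le I(z_\Lambda:z_{B_L\setminus\Lambda})\le2\mathsf S(\rho_\Lambda)$ and Lemma 1(b).

**Lemma 4.** *For every $\psi$, a scrambler on a square $X$ satisfies $\mathbb E_VI_X^{R,L}(V\psi)\le\log12$.*

*Proof.* Let $D$ be the dimension of $X$. Given all outcomes outside $X$, the state of $X$ is $\alpha\varphi_X+\alpha'\xi$, with $\xi$ uniform on the unit sphere in the range of $Q$. Write $\varphi_z$ and $\xi_z$ for the components of these two vectors. By Cauchy–Schwarz, the outcome law satisfies $p(z)\le|\varphi_z|^2+|\xi_z|^2$.

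Put $p_0(z)=(|\varphi_z|^2+1/D)/2$. Since $\mathbb E_V|\xi_z|^4=2\|Q|z\rangle\|^4/(D(D-1))$, we get
$$\mathbb E_V\sum_z\frac{p(z)^2}{p_0(z)}\le4+4D\,\mathbb E_V\sum_z|\xi_z|^4\le12.$$
Now $I_X^{R,L}\le I(z_X:z_{B_L\setminus X})$, which is at most the mean relative entropy of $p$ with respect to $p_0$. Jensen's inequality bounds this by $\log12$. ∎

**Lemma 5.** *$\mathbb EI_X\le\log12$ for every finite $X$.*

*Proof.* By monotonicity we may take $X$ to be a square. Fix $\epsilon$ and apply Lemma 2. Put $\zeta_j=w_j-u_j$ and $\beta=\|\zeta_0\|_\infty$. Given the background, the $\zeta_j$ are independent and have mean zero. We first show that
$$d:=\mathbb E[\zeta_0I_X]\ge0.$$

Fix $K>0$ and take $n\ge K\beta$. Let $\Lambda$ be the union of the $Y_j$ with $j\in\{1,\dots,n\}^2$, a square of side $\ell n$. For $0\le s\le K/n$, define
$$W_s=\prod_j(1+s\zeta_j)\ge0,$$
and let $W_s^{(j)}$ be the same product without the factor $j$. Conditional independence gives
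$$\mathbb E\big[(W_s^{(j)})^2\big]\le(1+s^2\beta^2)^{n^2}\le e^{K^2\beta^2}. \tag{C2}$$

The product $W_s^{(j)}$ does not involve $g_{Y_j}$. Apply (B1) to the quantity (C1), which is invariant under unitaries on $X_j$, and pass to the limit. This gives $\mathbb E[\zeta_jW_s^{(j)}(I_\Lambda-I_{X_j})]=0$. Therefore
$$\frac{d}{ds}\mathbb E[W_sI_\Lambda]=\sum_j\mathbb E\big[Z_jW_s^{(j)}\big],\qquad Z_j=\zeta_jI_{X_j}. \tag{C3}$$

Each summand is $d+o(1)$ as $n\to\infty$, uniformly in $j$ and $s$. To prove this, let $Z_{j,a}$ be the conditional expectation of $Z_j$ given the background and the terms $g_{Y_i}$ with $|i-j|_\infty\le a$. By covariance, $\|Z_j-Z_{j,a}\|_{L^2}$ does not depend on $j$. By martingale convergence, it tends to zero as $a\to\infty$. In $\mathbb E[Z_{j,a}W_s^{(j)}]$, the factors with $|i-j|_\infty>a$ average to one. Using (C2), we obtain
$$\big|\mathbb E[Z_jW_s^{(j)}]-d\big|\le e^{K^2\beta^2/2}\|Z_0-Z_{0,a}\|_{L^2}+\|Z_0\|_\infty\Big[(1+K\beta/n)^{(2a+1)^2}-1\Big].$$
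Letting $n\to\infty$ and then $a\to\infty$ proves the assertion.

Integrating (C3) from $0$ to $K/n$ now gives
$$0\le\mathbb E[W_{K/n}I_\Lambda]\le C\ell n+Kn\,(d+o(1)).$$
Thus $d\ge-C\ell/K$ for every $K$, and so $d\ge0$.

By (B1) and Lemma 4, it follows that $\mathbb E[uI_X]\le\mathbb E[wI_X]\le\log12$. By (B2) and equicontinuity, $\mathbb E[uI_X]\to\mathbb EI_X$ as $\epsilon\to0$. ∎

Let $a_m$ be the value of $\mathbb EI_X$ for a square of side $m$. By Lemma 5, $a_m$ increases to a finite limit $a_\infty$. Every finite set lies in a square. So for any square $X$ of side $m$ and any finite set $S$ of sites, at any distance from $X$,
$$\mathbb E[I_{X\cup S}-I_X]\le a_\infty-a_m. \tag{C4}$$

## D. Proof of Theorem 1

Let $X$ be a square of side $m$ disjoint from $B_r$, and let $S$ be a set of qubits in $B_r$. Write $x$ for the outcomes outside $S\cup X$, and $y$ for their restriction to $B_r\setminus S$. Define
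$$T_S(\psi)=\sum_xp(x)\,\|\rho_S(x)-\rho_S(y)\|_1.$$
This measures what distant outcomes reveal about $S$ when those in $X$ are discarded. Let $T_S^{\rm cl}$ be the same quantity with both matrices replaced by their diagonals.

These functions are equicontinuous. Indeed, changing the global density matrix by $\delta$ in trace norm changes the family $p(x)\rho_S(x)$ by at most $\delta$ in total, and the family $p(x)\rho_S(y)$ by at most $3\delta$.

**Lemma 6.** *There are numbers $\tau_r\to0$, independent of the subsequence chosen in SM C, such that along that subsequence*
$$\limsup_{m\to\infty}\ \sup_X\ \limsup_L\ \mathbb E\,T_A(\Phi)\le\tau_r.$$

*Proof.* Fix a square $S$ containing $A$, and take $r$ large enough that $S\subset B_r$.

*Classical information.* The limit $\lim_L\mathbb E\,\mathsf H(z_S|z_{B_r\setminus S})$ exists along the full sequence and decreases in $r$. Let $\eta_S(r)\to0$ be its excess over its infimum in $r$. For $B_R\supset B_r\cup X$,
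$$\mathsf H(z_S|y)-\mathsf H(z_S|x)=\big[\mathsf H(z_S|y)-\mathsf H(z_S|z_{B_R\setminus(S\cup X)})\big]+\big[I^{R,L}_{X\cup S}-I^{R,L}_X\big].$$
The first bracket is at most $\mathsf H(z_S|y)-\mathsf H(z_S|z_{B_R\setminus S})$. Pinsker's inequality and (C4) therefore give
$$\limsup_L\mathbb E\,T_S^{\rm cl}(\Phi)\le\sqrt{2(\eta_S(r)+a_\infty-a_m)}. \tag{D1}$$

*Quantum information.* Let $V$ be a scrambler on $S$, with projector $Q$. For Hermitian $\sigma$, put
$$\mathcal N(\sigma)=\mathbb E_V\sum_z|\langle z|V\sigma V^\dagger|z\rangle|.$$
Let $\sigma^\circ$ be the traceless part of $Q\sigma Q$ on the range of $Q$. Choose $z$ with $\|Q|z\rangle\|^2\ge1/2$, and write $V^\dagger|z\rangle=\alpha\varphi_S+\alpha'\xi$ as in Lemma 4.

Averaging $\langle z|V\sigma V^\dagger|z\rangle$ over $\xi\mapsto-\xi$ leaves a constant plus the mean-zero term $|\alpha'|^2\langle\xi|\sigma^\circ|\xi\rangle$. Hence $\mathbb E_\xi|\langle\xi|\sigma^\circ|\xi\rangle|\le4\mathcal N(\sigma)$. The left side is a norm of $\sigma^\circ$, so $\|\sigma^\circ\|_1\le C_S\mathcal N(\sigma)$ for a constant $C_S$ depending on $S$.

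A state $\rho$ with $\omega=\langle\varphi_S|\rho|\varphi_S\rangle$ satisfies $\|\rho-Q\rho Q\|_1\le2\sqrt\omega$ and $\operatorname{tr}Q\rho Q=1-\omega$. Thus two states satisfy
$$\|\rho-\rho'\|_1\le C_S\,\mathcal N(\rho-\rho')+3\sqrt\omega+3\sqrt{\omega'}.$$
Apply this to $\rho_S(x)$ and $\rho_S(y)$, and average over $x$:
$$T_S(\psi)\le C_S\,\mathbb E_VT_S^{\rm cl}(V\psi)+6\sqrt{\omega_S(\psi)}. \tag{D2}$$

*Passing to $A$.* Measure $S\setminus A$, with outcome $s$. Contractivity of the trace norm gives
$$\sum_{x,s}\big\|p(x,s)\rho_A(x,s)-p(x)p(s|y)\rho_A(y,s)\big\|_1\le T_S.$$
Taking traces gives $\sum_{x,s}|p(x,s)-p(x)p(s|y)|\le T_S$. Hence $T_A\le2T_S$.

Apply Lemma 2 to $S$, and use (B3) with $F=T_S^{\rm cl}$. Together with (D1) and (D2), this bounds the quantity in the lemma by
$$2C_S\Big(\|w\|_\infty\sqrt{2\eta_S(r)}+C\epsilon\Big)+12\limsup_L\sqrt{\mathbb E\,\omega_S(\Phi)}.$$
With the last $\limsup$ taken over all $L$, this expression does not depend on the subsequence. It can be made arbitrarily small by choosing first $S$ (Lemma 3), then $\epsilon$, and then any sufficiently large $r$. ∎

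The next lemma adapts the random-basis theorem of [8].

**Lemma 7.** *There are numbers $\delta'_m\to0$ such that, for a scrambler $V$ on $X$ and every $\psi$,*
$$\mathbb E_V\Delta_r(V\psi)\le C\sqrt{T_A(\psi)}+C\sqrt{\omega_X(\psi)}+\delta'_m.$$

*Proof.* Let $\psi_x$ be the unnormalized state of $A\cup X$ given all other outcomes, and let $\sigma_x=p(x)\rho_A(x)$. Neither $\sigma_x$ nor $\sigma_y$ depends on $V$. By the triangle inequality and (A2),
$$\Delta_r(V\psi)\le\sum_x\Big\|\sum_{z_X}M\big(\langle z_X|V|\psi_x\rangle\big)-\overline M(\sigma_x)\Big\|_1+C\sqrt{T_A(\psi)}.$$
By (A1) and (A2), replacing $\psi$ by $Q\psi$ in the sum costs at most $C\sqrt{\omega_X(\psi)}$. After this replacement, and for large $m$, the vector $V\psi_x$ has the law of $\sum_{i=1}^{N_A}\sqrt{\sigma_x}|i\rangle\otimes\xi_i$. Here $(\xi_i)$ is a uniformly random orthonormal family in the range of $Q$.

Let $D$ be the dimension of $X$, and take independent Gaussian vectors $\gamma_i$ on $X$ with covariance $\mathbb I/D$. Realize $(\xi_i)$ by applying Gram–Schmidt to $(Q\gamma_i)$. Then $\mathbb E\|\xi_i-\gamma_i\|^2\to0$ as $D\to\infty$. By (A1), replacing $\xi_i$ by $\gamma_i$ costs $o(1)\operatorname{tr}\sigma_x$ in mean.

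The $D$ projected vectors are now independent Gaussians with covariance $\sigma_x/D$. The sum of $M$ over them has mean $\overline M(\sigma_x)$. By a variance bound, its mean deviation is at most $CD^{-1/2}\operatorname{tr}\sigma_x$. Sum over $x$. ∎

*Proof of Theorem 1.* Fix $r$. Take a sequence of $L$ that attains $\limsup_L\mathbb E\Delta_r(\Phi)$, and pass to a subsequence as in SM C.

Apply Lemma 2 to a square of side $m$. Choose $n$ translates $X_j$ disjoint from $B_r$, with scramblers $V_j$. The variables $w_j-1_{G_j}$ are orthogonal in $L^2$, so
$$\mathbb E\Big|1-\frac1n\sum_jw_j\Big|\le\epsilon+\frac{\|w\|_\infty}{\sqrt n}.$$
Since $\Delta_r\le2$, this estimate and (B3) give
$$\mathbb E\Delta_r(\Phi)\le\frac1n\sum_j\mathbb E\,\mathbb E_{V_j}\Delta_r(V_j\Phi)+6\epsilon+\mathrm{osc}_{\Delta_r}(\epsilon)+\frac{2\|w\|_\infty}{\sqrt n}.$$
Apply Lemma 7. Then take the limits $L\to\infty$, $n\to\infty$, $\epsilon\to0$ and $m\to\infty$, in this order. Lemmas 3 and 6 give $\limsup_L\mathbb E\Delta_r(\Phi)\le C\sqrt{\tau_r}$, which proves (1).

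Finally, $\rho^{(k)}[\mathcal E]$ is within $\Delta_r(\Phi)$ of $\sum_y\overline M(\sigma_y)$. This sum tends to $\rho^{(k)}[\mathcal G_A]$ as $L\to\infty$ and then $r\to\infty$, by Lemma 1, (A2) and martingale convergence. Polynomials are dense in the continuous functions on projective space, so convergence of all moments gives weak convergence. ∎

## E. Proof of Theorem 2

We will show that every Pauli string $P\ne\mathbb I$ on $A$ satisfies
$$\mathbb E\sum_y|\operatorname{tr}P\sigma_y|\le\delta(\mu,n_A), \tag{E1}$$
where $\delta(\mu,n_A)\to0$ as $\mu\to\infty$. The bound is uniform in the position of $A$, in large $r$, and in $L>2r+10$. Set
$$a=2^{1+\mu/2},\qquad\kappa=50a^{25}.$$

Call the joint eigenbasis of the $n_i$ the *Ising basis*. The terms of $H_0$ commute, so
$$e^{-iH}=\Big(\bigotimes_vU_v\Big)U_{\rm link}\,W,$$
where $U_v$ is generated by the couplings $J_v$ of site $v$, and $W=e^{iH_0}e^{-iH}$. Acting on $|00\rangle$, each link gate creates a maximally entangled pair whose four Ising amplitudes have equal modulus.

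### 1. Expanding the perturbation

The unitary $W$ is generated by the operators $h_Y(s)=e^{iH_0s}h_Ye^{-iH_0s}$. Each acts within distance one of $Y$ and depends only on those $J_v$ with $v\in Y$.

Fix a set $\Omega$ of sites. Let $f(Y)$ be the set of sites of $\Omega$ within sup-norm distance two of $Y$. Write $W=\sum_{F\subset\Omega}W_F$, where $W_F$ collects the terms of the Dyson series whose sets $f(Y)$ have union $F$. If $v\in\Omega\setminus F$, then $W_F$ acts trivially on $v$ and its neighbors, and does not depend on $J_v$.

**Lemma 8.** *The sum $Z=\sum_Fa^{|F|}\|W_F\|$ satisfies $\mathbb EZ^2\le e^{|\Omega|}$.*

*Proof.* The operator $W_\emptyset$ is unitary. For $F\neq\emptyset$ we have $W_F(0)=0$ and
$$i\dot W_F=\sum_{Y:\,f(Y)\subset F}h_Y(s)\Big(W_F+\sum_{F'\subsetneq F:\ F'\cup f(Y)=F}W_{F'}\Big).$$
The coefficient of $W_F$ is Hermitian, so only the second part can increase the norm. Multiply by $a^{|F|}\le a^{|F'|+|f(Y)|}$, sum over $F$, and apply Grönwall's inequality. This gives
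$$Z\le\exp\sum_{Y:\,f(Y)\ne\emptyset}a^{|f(Y)|}\|h_Y\|.$$
A square of side $\ell$ has $|f(Y)|\le(\ell+4)^2\le25\ell^2$, and at most $25\ell^2|\Omega|$ such squares appear. By independence, Jensen's inequality and (3),
$$\log\mathbb EZ^2\le|\Omega|\sum_\ell\log\mathbb E\exp\big(50\ell^2a^{25\ell^2}\|h_\ell\|\big)\le|\Omega|.\qquad∎$$

### 2. Expanding the measurement

For $v\in B_r$, let $P_v$ be the factor of $P$ at $v$, and let $D_v$ be the number of outcomes on the measured qubits of $v$. Define maps from operators on $v$ to vectors indexed by these outcomes:
$$\mathcal M_v(O)=\Big(\operatorname{tr}\big[(P_v\otimes|z\rangle\langle z|)\,U_vOU_v^\dagger\big]\Big)_z,\qquad\mathcal D_v=\mathbb E_{J_v}\mathcal M_v,\qquad\mathcal R_v=\mathcal M_v-\mathcal D_v.$$
For $v\notin B_r$, put $\mathcal M_v=\mathcal D_v=\operatorname{tr}$. We give vectors the $\ell^1$ norm and operators the trace norm. Then $\mathcal M_v$ and $\mathcal D_v$ are contractions, also in the presence of ancillas. The sum in (E1) equals $\|(\bigotimes_v\mathcal M_v)(\Theta)\|_1$, where
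$$\Theta=U_{\rm link}W|0\rangle\langle0|W^\dagger U_{\rm link}^\dagger.$$

In the Ising basis, $U_v|s\rangle=e^{-i\theta_s}|s\rangle$ with $\theta_s=\sum_{i\le j}J_{ij}s_is_j$. The phases $e^{-i(\theta_s-\theta_{s'})}$ with $s\ne s'$ have mean zero and are orthonormal, as in [24]. Indeed, a nonzero correlation between the pairs $(s,s')$ and $(u,u')$ requires $ss^T+u'u'^T=s's'^T+uu^T$. This forces $s+u'=s'+u$ and $s-u'=\pm(s'-u)$, and hence $(s,s')=(u,u')$.

There are two consequences. First, $\mathcal D_v=0$ unless $P_v$ is diagonal in the Ising basis, in which case $\mathcal D_v(O)$ is $\operatorname{tr}(P_vO)$ times the uniform probability vector. Second, the Ising matrix elements of $P_v\otimes|z\rangle\langle z|$ have modulus at most $1/D_v$. So for a fixed operator $O$ on a set $G$ of sites, Cauchy–Schwarz gives
$$\mathbb E\Big\|\Big(\bigotimes_{v\in G}\mathcal R_v\Big)(O)\Big\|_1\le\|O\|_2. \tag{E2}$$

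Expand $\mathcal M_v=\mathcal D_v+\mathcal R_v$ at every site. Call a site *occupied* if it carries $\mathcal R_v$, and *empty* otherwise. All sites outside $B_r$ are empty. For a function $c$ of the configuration, let $\langle c\rangle$ be the expansion applied to $\Theta$, with each term weighted by $c$. Our goal is to bound $\mathbb E\|\langle1\rangle\|_1$.

**Lemma 9.** *Let $\Omega$ and $E$ be disjoint sets of sites such that every site of $\Omega$ has a neighbor in $E$. Let $c$ indicate that $\Omega$ is occupied and $E$ is empty. Then $\mathbb E\|\langle c\rangle\|_1\le(e\,2^{-\mu/2})^{|\Omega|}$.*

*Proof.* In $\langle c\rangle$, the sites of $\Omega$ carry $\mathcal R_v$, those of $E$ carry $\mathcal D_v$, and all others carry $\mathcal M_v$. Consider the term of $\Theta$ with $W_F$ on the left and $W_{F'}^\dagger$ on the right. Let $G=\Omega\setminus(F\cup F')$.

For each $v\in G$, choose a neighbor $v'\in E$. The $\mu$ entangled pairs between $v$ and $v'$ form a tensor factor of this term. The map $\mathcal D_{v'}$ either vanishes or leaves $2^{-\mu}$ times a unitary on their halves in $v$. That operator has Hilbert–Schmidt norm $2^{-\mu/2}$.

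Now apply all the maps outside $G$. The result is a family of operators on $G$, indexed by outcomes. Each is the product of these factors with an operator $O_y$ on the remaining qubits, and
$$\sum_y\|O_y\|_2\le\sum_y\|O_y\|_1\le2^{|F\cup F'|}\|W_F\|\|W_{F'}\|.$$
This family does not depend on $J_v$ for $v\in G$. Averaging over those couplings with (E2) bounds the contribution by
$$2^{-\mu|G|/2}\,2^{|F\cup F'|}\|W_F\|\|W_{F'}\|\le2^{-\mu|\Omega|/2}a^{|F|+|F'|}\|W_F\|\|W_{F'}\|.$$
Sum over $F,F'$ and use Lemma 8. ∎

### 3. Summing over domain walls

Let $A^+$ consist of the sites that meet $A$ and their nearest neighbors, so that $|A^+|\le5n_A$. Let $c_0$ indicate that $A^+$ is empty.

Use the expansion of $W$ with $\Omega=A^+$. If $W$ is replaced by $W_\emptyset$, then $\langle c_0\rangle$ vanishes. Indeed, either some $\mathcal D_v$ is zero, or a nontrivial diagonal Pauli operator is evaluated on an undisturbed link, where its mean is zero. Since $\|W-W_\emptyset\|\le Z/a$, we obtain
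$$\mathbb E\|\langle c_0\rangle\|_1\le2e^{5n_A/2}/a. \tag{E3}$$

For a lattice edge $e$, let $d_e$ indicate that exactly one of its endpoints is occupied. Let $c_1$ indicate that some dual circuit surrounding a site of $A^+$ has $d_e=1$ on all its edges. The outer boundary of the cluster of an occupied site of $A^+$ is such a circuit. Hence $1-c_0=(1-c_0)c_1$.

Treat the $d_e$ as free Boolean variables and write
$$c_1=\sum_\Gamma\alpha_\Gamma\prod_{e\in\Gamma}d_e.$$
Möbius inversion gives $|\alpha_\Gamma|\le2^{|\Gamma|}$. By inclusion–exclusion, $\alpha_\Gamma=0$ unless $\Gamma$ is a nonempty union of such circuits.

The product over $\Gamma$ is a sum of at most $2^{|\Gamma|}$ indicators of the kind in Lemma 9, each with $|\Omega|\ge|\Gamma|/4$. Multiplying one of them by $c_0$ gives either zero or another such indicator with the same $\Omega$.

Every connected component of $\Gamma$ surrounds a site of $A^+$. At most $C_1^j$ connected sets of $j$ dual edges surround a given site, where $C_1$ is an absolute constant. With $\vartheta=4(e2^{-\mu/2})^{1/4}$ and $\mu$ large, Lemma 9 therefore gives
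$$\mathbb E\|\langle1-c_0\rangle\|_1\le2\sum_\Gamma\vartheta^{|\Gamma|}\le2\Big[\exp\Big(5n_A\sum_{j\ge1}(C_1\vartheta)^j\Big)-1\Big]. \tag{E4}$$
Both (E3) and (E4) tend to zero as $\mu\to\infty$. This proves (E1).

Sum (E1) over $P$, and let $L\to\infty$ and then $r\to\infty$. We obtain
$$\mathbb E\int\|\rho_A(z)-\mathbb I/N_A\|_1\,dP(z)\le N_A^2\,\delta(\mu,n_A).$$
For invertible $\rho$, integrating the Gaussian radially shows that $\mathrm{Scr}(\rho)$ has density
$$N_A(\det\rho)^{-1}\langle\psi|\rho^{-1}|\psi\rangle^{-N_A-1}$$
with respect to Haar measure. This density tends uniformly to one as $\rho\to\mathbb I/N_A$. By convexity and Markov's inequality, $\mathbb E\,d_{\rm TV}(\mathcal G_A,\mathrm{Haar})\le\varepsilon$ for large $\mu$. Theorem 1 then gives the bound on every moment.

### 4. The global state is not a 2-design

For a square $\Lambda$ of side $n$, Lemma 1(b) and Jensen's inequality give
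$$\mathbb E\operatorname{tr}\rho_\Lambda^2\ge e^{-\mathbb E\mathsf S(\rho_\Lambda)}\ge e^{-Cn}.$$
Fix $n$ so that $e^{-Cn}>2^{1-bn^2}$. Given two copies of the global state, measure the swap operator on each of a large fixed number of distant translates of $\Lambda$.

By Lemma 1(a), up to an error that vanishes with their separation, these outcomes come from evolutions in disjoint boxes. Such outcomes are independent, also after averaging over the disorder. Their means are at least $e^{-Cn}$, up to the same error.

For a Haar-random global state, the outcomes become independent with mean $2^{-bn^2}$ as $L\to\infty$. By the law of large numbers, the empirical mean distinguishes the two cases with arbitrarily small error. The trace norm distance therefore tends to $2$. ∎

## F. Proof of Theorem 3

SM C and SM D use only translation invariance, Lemmas 1–3, and the conditional independence noted after Lemma 2. We check these for the circuit, taking the scrambler to be Haar distributed on all of $X$. Then $Q=\mathbb I$ and $\omega_X=0$, so Lemma 3 is not needed. Lemmas 4, 6 and 7 hold with the $\varphi$ components deleted, and with $p_0$ uniform in Lemma 4.

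*Locality.* The expected number of time-ordered paths of $j$ gates that end at a given site is at most $(7t)^j/j!$. Backward light cones are thus almost surely finite, and local reduced states converge. Each gate across the boundary of $\Lambda$ raises its entropy by at most $2b\log2$, which gives the area law.

*Hidden unitaries.* It suffices to treat squares $X$ of side at least two. Choose a final time interval so short that, with probability at least $1-\epsilon$, no gate touches $X$ during it. Take $Y=X$. Let the configuration of gates inside $X$ during this interval play the role of $g_Y$, and let $G$ be the event that no gate crosses the boundary of $X$ during it. Let $\nu$ be the point mass on the empty configuration, which has positive probability.

Nearest-neighbor gates generate the unitary group of $X$. So for a long enough sequence of edges, the map sending the gates to their product is a submersion at some point. The law of the product then dominates a multiple of Haar measure on an open set. Since the group is compact and connected, repeating the sequence finitely often gives a law that dominates a multiple of Haar measure everywhere.

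This longer sequence of edges occurs with positive probability. A bounded reweighting of it therefore gives a law $\nu'$ on configurations whose product is exactly Haar distributed. Let $u$ and $w$ be the densities of $\nu$ and $\nu'$, multiplied by $1_G$. Then (B1) and (B2) hold, and the variables of disjoint translates are conditionally independent. The proof of Theorem 1 now applies. ∎
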